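\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pk}{\operatorname{pk}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\TT}{\mathbb T}
\newcommand{\GG}{\mathbf G}
\newcommand{\Rs}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}

\title[Sets of strongly stabilizing gains]{The sets of strongly stabilizing gains of almost impedance passive systems}
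\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Curtain and Weiss proved that an almost impedance passive system node, which is approximately observable or controllable and has countable imaginary spectrum, is strongly stabilized by $u=-\ka y$ for all positive $\ka$ below a threshold $\ka_0$. For finite $\ka_0$, we determine all the sets that can occur as the set of strongly stabilizing positive gains of such a system. With a finite-dimensional input space, they are exactly the sets containing $(0,\ka_0)$ that are obtained by removing a countable set from an $F_\sigma$ set. Those containing $\ka_0$ already occur for damped second order systems with one bounded actuator, one bounded sensor and a feedthrough term. For instance, above $\ka_0$ the stabilizing gains may be exactly the rational numbers, or exactly the irrational ones. With an arbitrary separable input space, the possible sets are exactly the differences of two $F_\sigma$ sets that contain $(0,\ka_0)$. If almost impedance passivity is dropped, then the existence of a strongly stabilizing gain is not a Borel property of the plant, even for modally damped systems with one input and one output.
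\end{abstract}

\maketitle

\section{The main results}

This paper is about the limits of a theorem of Curtain and Weiss \cite{CW19}, which guarantees strong stability under static output feedback for all gains below a certain threshold. We ask what else their assumptions imply about the set of stabilizing gains. One might expect it to be a union of intervals, as in finite dimensions. We show that the only further restriction is one of Borel class, and we find this class exactly.

We first fix the terminology. All Hilbert spaces are complex and separable, and $\CC_0$ is the open right half-plane. A \emph{system node} $\Sigma$ with input and output space $U$ and state space $X$ consists of a semigroup generator $A$ on $X$, operators $B\in\mathcal L(U,X_{-1})$ and $C\in\mathcal L(\mathcal D(A),U)$, and a transfer function $\GG:\rho(A)\to\mathcal L(U)$ such that
\[
 \GG(s)-\GG(s')=C\,[(sI-A)^{-1}-(s'I-A)^{-1}]\,B .
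\]
Here $X_{-1}$ is the usual extrapolation space; see \cite[Section 2]{CW19}. The node is \emph{almost impedance passive} if for some number $E\ge0$ its classical trajectories satisfy
\begin{equation}\label{pass}
 \tfrac12\,\tfrac{d}{dt}\|x(t)\|^2\le \Re\langle u(t),y(t)\rangle+E\|u(t)\|^2 .
\end{equation}
In this case $A$ generates a contraction semigroup. If $E$ is the least such number, we call $\ka_0=1/E\in(0,\infty]$ the \emph{threshold} of $\Sigma$. In \cite{CW19}, $E$ may be an operator, but the best gain bound obtained there is this $\ka_0$. We call $\Sigma$ \emph{minimal} if it is both approximately observable and approximately controllable in infinite time.

\begin{definition}
A gain $\ka\in\RR$ is \emph{admissible} for $\Sigma$ if, for $s$ in some right half-plane, $I+\ka\GG(s)$ is boundedly invertible and
\begin{equation}\label{res}
 \Rs_\ka(s)=(sI-A)^{-1}-\ka(sI-A)^{-1}B(I+\ka\GG(s))^{-1}C(sI-A)^{-1}
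\end{equation}
is the resolvent of the generator $A^\ka$ of a strongly continuous semigroup $\TT^\ka$. This is the closed-loop semigroup for $u=-\ka y$. The gain is \emph{strongly stabilizing} if it is admissible and $\TT^\ka_tx\to0$ as $t\to\infty$, for every $x\in X$. We denote by $S(\Sigma)$ the set of strongly stabilizing gains in $(0,\infty)$.
\end{definition}

\noindent\textbf{Assumption CW.} $\Sigma$ is almost impedance passive, it is approximately observable or approximately controllable in infinite time, and $\sigma(A)\cap i\RR$ is countable.
\medskip

Under this assumption, \cite[Theorem 1.3]{CW19} gives $(0,\ka_0)\subset S(\Sigma)$. This settles the case $\ka_0=\infty$.

Our main examples are second order systems of the kind considered in \cite[Section 7]{CW19}, with a feedthrough term allowed. By a \emph{flexible structure} we mean a system
\begin{equation}\label{flex}
 \ddot q+M\dot q+\Lambda^2q=B_0u,\qquad y=C_0\dot q+Du,
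\end{equation}
where $q(t)\in\ell^2$, the signals $u,y$ are scalar, $\Lambda=\diag(\omega_n)$ with $0<\omega_n\to\infty$, $M\ge0$ is of trace class, $B_0$ and $C_0$ are bounded, and all the coefficients are real. The state is $(\Lambda q,\dot q)\in\ell^2\times\ell^2$. The generator has compact resolvents, so that its spectrum is countable. Recall that an $F_\sigma$ set is a countable union of closed sets.

\begin{theorem}\label{main}
Let $0<\ka_0<\infty$ and $S\subset(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(a)] $S=S(\Sigma)$ for a system node $\Sigma$ with $\dim U<\infty$ that satisfies {\rm\bf CW} and has threshold $\ka_0$.
\item[(b)] $(0,\ka_0)\subset S$, and $S=F\setminus N$ with $F$ an $F_\sigma$ set and $N$ countable.
\end{itemize}
If {\rm(b)} holds and $\ka_0\in S$, then $\Sigma$ can be chosen to be a minimal flexible structure with $D>0$ and infinitely many undamped modes. If {\rm(b)} holds and $\ka_0\notin S$, then we can take $\dim U=2$.
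\end{theorem}

Thus there is a flexible structure for which a gain $\ka>\ka_0$ is strongly stabilizing if and only if it is rational. For another one, the stabilizing gains above $\ka_0$ are the irrational numbers, and for a third they form a Cantor set.

The theorem of Curtain and Weiss allows any input space. The class of possible sets is then larger.

\begin{theorem}\label{infinite}
Let $0<\ka_0<\infty$. A set $S\subset(0,\infty)$ equals $S(\Sigma)$ for some system node $\Sigma$ that satisfies {\rm\bf CW} and has threshold $\ka_0$ if and only if $(0,\ka_0)\subset S$ and $S$ is a difference of two $F_\sigma$ sets. The node can be chosen minimal, with $B$ and $C$ bounded.
\end{theorem}

For example, the stabilizing gains above $\ka_0$ can be exactly the Liouville numbers. Under {\bf CW} this requires $\dim U=\infty$, because an $F_\sigma$ set of measure zero is meagre.

Our last result limits what can be achieved by replacing almost impedance passivity with some other assumption. It concerns flexible structures with modal damping,
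\begin{equation}\label{modal}
 \ddot q_n+m_n\dot q_n+\omega_n^2q_n=b_nu\quad(n\in\NN),\qquad y=\sum_n c_n\dot q_n .
\end{equation}
Let $\mathcal M$ be the complete metric space of real triples $(m,b,c)\in\ell^1\times\ell^2\times\ell^2$ with all $m_n\ge0$.

\begin{theorem}\label{borel}
There is a positive sequence $\omega_n\to\infty$ such that the set of $(m,b,c)\in\mathcal M$ for which \eqref{modal} has a strongly stabilizing real gain is analytic but not Borel. Its intersection with a certain compact set of minimal plants is already not Borel. The same holds if only positive gains are allowed.
\end{theorem}

A condition that is built from continuous functions of the coefficients by countably many limits, suprema, inequalities and logical operations defines a Borel set. Hence no such condition is necessary and sufficient for the strong stabilizability of \eqref{modal} by static output feedback.

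We now compare these results with the literature. That negative output feedback can produce exponential growth, even with colocated actuators and sensors, was shown by Curtain and Weiss in \cite{CW06}. The result closest to Theorem \ref{main} that we know of is finite-dimensional. For a minimal plant of order $n$ with one input and one output, the stabilizing gains form at most $\lceil n/2\rceil$ open intervals; see Bu, Mesbahi and Mesbahi \cite{BMM}. That paper also has an example in which a root locus touches the imaginary axis without crossing it, and we use this mechanism in Section 5.

In infinite dimensions, with $B$ and $C$ bounded, the exponentially stabilizing gains still form an open set. Strong stability is well known to be sensitive to small perturbations. Paunonen \cite{Pau} has given conditions under which it survives perturbations of finite rank. We are not aware of an earlier description of the possible sets of strongly stabilizing gains.

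For finite-dimensional plants and matrix gains, static output feedback stabilization is NP-hard. This is due to Blondel and Tsitsiklis \cite{BT} when the entries of the gain are bounded; for unrestricted gains see L\"ofberg \cite{Lof} and Ahmadi {\it et al} \cite{ACNT}. Liu \cite{Liu} has shown that the problem is complete for the existential theory of the reals. Theorem \ref{borel} is an infinite-dimensional counterpart, in which the unknown is a single real number. As in \cite{ACNT}, we encode the simultaneous stabilization of many plants in one plant, but by a different method.

Section 2 contains the necessity parts of Theorems \ref{main} and \ref{infinite}. In Sections 3 and 4 we show how to pack infinitely many finite-dimensional feedback loops into one flexible structure without lowering the threshold. The three theorems are then proved in Sections 5, 6 and 7.

\section{Some background on feedback, and the necessary conditions}

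We use two standard results on semigroups.

The first is due to Arendt and Batty \cite{AB} and to Lyubich and V\~u \cite{LV}: a bounded semigroup on a Hilbert space is strongly stable if its generator has countable imaginary spectrum and no imaginary eigenvalues. We call this the ABLV theorem.

The second is the Trotter--Kato theorem \cite[Theorem III.4.9]{EN}. Let $A_l$ generate semigroups bounded by a common constant, and let $(I-A_l)^{-1}$ converge strongly to an operator with dense range. Then the limit is $(I-A')^{-1}$, where $A'$ generates a bounded semigroup.

The next lemma is essentially due to Curtain and Jacob \cite{CJ}; see also \cite[Theorem 5.1]{CW19}.

\begin{lemma}\label{schur}
Let $s_0,s\in\rho(A)$. Suppose that $I+\ka\GG(s_0)$ is invertible and that $\Rs_\ka(s_0)=(s_0I-A^\ka)^{-1}$ for a closed operator $A^\ka$. Then $s\in\rho(A^\ka)$ if and only if $I+\ka\GG(s)$ is invertible, and in this case $(sI-A^\ka)^{-1}=\Rs_\ka(s)$. Moreover, $s$ is an eigenvalue of $A^\ka$ if and only if $I+\ka\GG(s)$ is not injective.
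\end{lemma}

\begin{proof}
We may assume that $\nu=s_0-s\ne0$. With $\Rs=(s_0I-A)^{-1}$, consider
\[
 \begin{bmatrix} I-\nu\Rs&-\nu\Rs B\\ \ka C\Rs& I+\ka\GG(s_0)\end{bmatrix}.
\]
Both diagonal entries are invertible. The two Schur complements are $I+\ka\GG(s)$ and
\[
 I-\nu\Rs_\ka(s_0)=(sI-A^\ka)(s_0I-A^\ka)^{-1}.
\]
Hence these two operators are invertible together and injective together. When they are invertible, the two formulas for the upper left entry of the inverse matrix give $I+\nu(sI-A^\ka)^{-1}=I+\nu\Rs_\ka(s)$.
\end{proof}

\begin{proposition}\label{nec}
Let $\Sigma$ be a system node whose semigroup is contractive. Then $S(\Sigma)$ is a difference of two $F_\sigma$ sets. If $\dim U<\infty$ and $\sigma(A)\cap i\RR$ is countable, then $S(\Sigma)$ is an $F_\sigma$ set minus a countable set.
\end{proposition}

\begin{proof}
Write $S=S(\Sigma)$. Let $O$ be the open set of $\ka>0$ for which $I+\ka\GG(1)$ is invertible. The operator $\Rs_\ka=\Rs_\ka(1)$ is a norm continuous function of $\ka\in O$. Strongly stable semigroups are bounded, so $S\subset O$ by Lemma \ref{schur}.

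Let $F_n$ be the closure in $O$ of $\{\ka\in S\mid\sup_t\|\TT_t^\ka\|\le n\}$. Then $F=\bigcup_nF_n$ is an $F_\sigma$ set containing $S$. Let $N_0$ be the set of $\ka\in O$ for which $\Rs_\ka^*$ is not injective; it is disjoint from $S$. By the Trotter--Kato theorem and Lemma \ref{schur}, every $\ka\in F\setminus N_0$ is admissible and $\TT^\ka$ is bounded.

(a) We begin with the general case. Let $N_1$ be the set of $\ka\in O$ for which
\begin{equation}\label{complete}
 \Rs_\ka^*(w-\dot w)=w
\end{equation}
has a non-zero distributional solution $w\in L^\infty(\RR,X)$. For $\ka\in F\setminus N_0$, the semigroup $\TT^\ka$ is strongly stable if and only if $\ka\notin N_1$. This is the known criterion in terms of complete trajectories \cite{Vu}, and we recall its proof.

Suppose that $\TT^\ka$ is strongly stable. After convolution with a test function, a bounded solution of \eqref{complete} is a bounded classical solution of $\dot w=A^{\ka*}w$. Then $\langle w(t),x\rangle=\langle w(t-s),\TT^\ka_sx\rangle\to0$ as $s\to\infty$, so that $w=0$.

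Conversely, suppose that $\TT^\ka_tx\not\to0$. By boundedness, $\inf_t\|\TT^\ka_tx\|>0$. Put $w_n(t)=\TT^{\ka*}_{n+t}\TT^\ka_nx$ for $t\ge-n$. A subsequence converges weakly at every negative integer, and hence at every $t$. The limit $w$ is a bounded mild solution of $\dot w=A^{\ka*}w$ on $\RR$, so it satisfies \eqref{complete}. It is non-zero because $\langle w_n(0),x\rangle=\|\TT^\ka_nx\|^2$.

Thus $S=F\setminus(N_0\cup N_1)$. The closed unit ball $\mathcal B$ of $L^\infty(\RR,X)$ is compact and metrizable in the weak$^*$ topology. The pairs $(\ka,w)\in O\times\mathcal B$ that satisfy \eqref{complete} form a closed set. Those with $w\ne0$ therefore form a $\sigma$-compact set, whose projection $N_1$ is $F_\sigma$. The same argument with the unit ball of $X$ shows that $N_0$ is $F_\sigma$.

(b) Now let $\dim U<\infty$ and let $\sigma(A)\cap i\RR$ be countable. We may assume that there is a gain $\ka_1\in S$. All the operators $\Rs_\ka-\Rs_{\ka_1}$ have their ranges in one finite-dimensional space $X'$. If $\Rs_{\ka_1}-\lambda I$ is injective, then the kernel of $\Rs_\ka-\lambda I$ lies in the finite-dimensional space
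\[
 \{x\in X\mid(\Rs_{\ka_1}-\lambda I)x\in X'\}.
\]
As a map from this space to $X'$, the operator $\Rs_\ka-\lambda I$ is a rational matrix function of $\ka$ which is injective at $\ka_1$. Hence it is injective for all but finitely many $\ka$. The same argument for the adjoints shows that $N_0$ is finite. Taking $\lambda=(1-i\omega)^{-1}$, we see that each point $i\omega$ is an eigenvalue of $A^\ka$ for only finitely many $\ka\in F\setminus N_0$. So the set $N_2$ of $\ka\in F\setminus N_0$ for which $A^\ka$ has an eigenvalue in $\sigma(A)\cap i\RR$ is countable.

To deal with the rest of the imaginary axis, consider
\[
 \{(\omega,\ka)\in\RR\times O\mid i\omega\in\rho(A),\ \det(I+\ka\GG(i\omega))=0\}.
\]
This is a real analytic subset of an open set in the plane. Such a set is locally connected \cite[Corollary 2.7]{BM}, so it has countably many components. Its projection $N_3$ on the $\ka$-axis is thus a countable union of points and intervals, and hence the union of an open set and a countable set.

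Let $\ka\in F\setminus N_0$. If $\ka\in N_2\cup N_3$, then $A^\ka$ has an imaginary eigenvalue, by Lemma \ref{schur}. Otherwise the same lemma shows that $A^\ka$ has no imaginary eigenvalue and that $\sigma(A^\ka)\cap i\RR\subset\sigma(A)$, and the ABLV theorem gives $\ka\in S$. Therefore $S=F\setminus(N_0\cup N_2\cup N_3)$. Since an $F_\sigma$ set minus an open set is $F_\sigma$, the proof is complete.
\end{proof}

\section{Finite-dimensional systems with two time scales}

We fix a number $R>1$. The gain will be denoted by $k$ as long as there is no feedthrough. The \emph{peak} of a square matrix $P$ is
\[
 \pk(P)=\sup_{t\ge0}\|e^{tP}\| .
\]
It is a continuous function on the open set of Hurwitz matrices, because their exponential decay is locally uniform.

A \emph{block} is a quadruple $\beta=(h,m,b,c)$ of vectors in $\RR^n$ such that $m_l\ge0$ and $b_lc_l\ne0$ for all $l$, and the numbers $ih_l-m_l$ are distinct. It stands for the minimal system
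\[
 \dot x=A_\beta x+bu,\qquad y=c^\top x,\qquad A_\beta=\diag(ih_l-m_l).
\]
Its transfer function, its closed-loop matrix and its \emph{index} are
\[
 g_\beta(s)=\sum_l\frac{b_lc_l}{s+m_l-ih_l},\qquad A_\beta(k)=A_\beta-kbc^\top,\qquad E(\beta)=\sum_l\frac{d_l^2}{m_l}\in[0,\infty],
\]
where $d=(c-b)/2$ and $0/0=0$. If the index is finite, then
\begin{equation}\label{CS}
 |d^\top x|^2\le E(\beta)\sum_lm_l|x_l|^2 .
\end{equation}
Since $\frac12\frac d{dt}\|x\|^2=-\sum_l m_l|x_l|^2-2\Re(\bar u\,d^\top x)+\Re(\bar uy)$, it follows that \eqref{pass} holds with $E=E(\beta)$.

For $\eps>0$ we put $\beta^\eps=(\eps^2h,\eps^2m,\eps b,\eps c)$. This change of time scale multiplies $A_\beta(k)$ by $\eps^2$, replaces $g_\beta(s)$ with $g_\beta(s/\eps^2)$ and preserves the index. The concatenation of two blocks with no common pole is denoted by $\beta\oplus\gamma$. It is their parallel connection, so that the transfer functions add, and so do the indices.

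\begin{definition}
A \emph{background} is a block $\beta$ with all $m_l>0$ and $E(\beta)<1$, such that $g_\beta$ maps $\overline{\CC_0}$ into the open set
\[
 \mathcal Y=\{z\mid\Re z>-1/(2R)\}\cup\{z\mid 2\Im z>1+\Re z\}.
\]
The empty block, with $g_\beta=0$, counts as a background.
\end{definition}

The closure of $\mathcal Y$ contains $-1$, but it contains no point $-1/k$ with $1<k\le R$. This leads to an estimate that does not depend on the dimension.

\begin{lemma}\label{uniform}
For every $k\in[0,R]$ there is a constant $K_k$ such that, for every non-empty background $\beta$, the matrix $A_\beta(k)$ is Hurwitz and $\pk(A_\beta(k))\le K_k$.
\end{lemma}

\begin{proof}
Write $g=g_\beta$. From $b_lc_l\ge-d_l^2$ we get $\Re g\ge-E(\beta)>-1$ on $\overline{\CC_0}$. So $1+kg$ has no zeros there if $k\le1$. If $1<k\le R$, then $|1+kg|\ge\delta_k$ on $\overline{\CC_0}$, where $\delta_k=k\operatorname{dist}(-1/k,\mathcal Y)>0$. Since $\det(sI-A_\beta(k))=(1+kg(s))\det(sI-A_\beta)$, the matrix is Hurwitz.

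Let $x(t)=e^{tA_\beta(k)}x_0$ and $y_k=c^\top x$. By \eqref{pass} with $E=1$,
\begin{equation}\label{energy}
 \tfrac d{dt}\|x\|^2\le2k(k-1)|y_k|^2 .
\end{equation}
For $k\le1$ we can thus take $K_k=1$. For $k=\frac12$ we also get $\|y_{1/2}\|_{L^2}^2\le2\|x_0\|^2$. The function $(1+kg)\hat y_k=c^\top(sI-A_\beta)^{-1}x_0$ does not depend on $k$. Hence, for $k>1$,
\[
 \hat y_k=\Bigl(\frac1{2k}+\frac{1-1/(2k)}{1+kg}\Bigr)\hat y_{1/2},\qquad \|y_k\|_{L^2}^2\le2(1+\delta_k^{-1})^2\|x_0\|^2 .
\]
Integrating \eqref{energy}, we obtain the estimate with $K_k^2=1+4k^2(1+\delta_k^{-1})^2$.
\end{proof}

To act on gains just above the threshold, we need backgrounds whose transfer functions come arbitrarily close to $-1$.

\begin{lemma}\label{background}
For every $r\in(0,\frac12)$ there is a background $\beta_r$ with
\[
 E(\beta_r)=1-r/4,\qquad g_{\beta_r}(0)=z_r:=-1+r+ir .
\]
\end{lemma}

\begin{proof}
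The polygonal path with vertices $0$, $\frac r4+i$, $-1+\frac r2+i$, $z_r$ lies in $\mathcal Y$. Choose $\delta>0$ such that its $2\delta$-neighbourhood also lies in $\mathcal Y$. Divide each of the three sides into $n$ equal steps, and let $w_1,\dots,w_{3n}$ be the successive increments. On the first and third sides $\Re w_l>0$, and on the second side $w_l<0$.

With $w_l$ we associate the one-dimensional block given by
\[
 b=1,\qquad c=\operatorname{sign}\Re w_l,\qquad m-ih=c/w_l .
\]
Its transfer function $f_l$ satisfies $f_l(0)=w_l$, and $|f_l|\le1/m=|w_l|^2/|\Re w_l|$ on $\overline{\CC_0}$. This bound is $O(1/n)$, and we fix $n$ so that it is less than $\delta$. The index of the block is $0$ on the first and third sides and $|w_l|$ on the second. So the indices add up to $1-r/4$.

Put $g_0=0$ and $g_l(s)=g_{l-1}(s)+f_l(s/\eps_l^2)$. Then $g_l(0)=w_1+\dots+w_l$ lies on the path. We choose $\eps_l>0$ successively so that the supremum over $\overline{\CC_0}$ of the distance from $g_l(s)$ to the path is less than $2\delta$. This is possible for the following reason. On a neighbourhood of $s=0$ we have $|g_{l-1}(s)-g_{l-1}(0)|<\delta/2$, so there the distance is less than $3\delta/2$, whatever $\eps_l$ is. Outside this neighbourhood, $g_l\to g_{l-1}$ uniformly as $\eps_l\to0$. A small $\eps_l$ also makes the new pole different from the earlier ones. The concatenation of the rescaled blocks has the transfer function $g_{3n}$ and is the required background.
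\end{proof}

The next lemma is the decoupling transformation of Chang \cite{Cha} from singular perturbation theory. The multiplicative form of the second error term will matter in Section 6.

\begin{lemma}\label{chang}
Let $P,Q,Q',Z$ be bounded operators between Hilbert spaces, with $P$ invertible and with the norms of $P^{-1},Q,Q',Z$ at most $K$. For all $\eps>0$ below a bound depending only on $K$, there is an operator $T$ with $\|T-I\|\le\frac12$ such that
\[
 T^{-1}\begin{bmatrix}P&\eps Q\\ \eps Q'&\eps^2Z\end{bmatrix}T=
 \begin{bmatrix}P+O(\eps^2)&0\\0&\eps^2(I+O(\eps^2))(Z-Q'P^{-1}Q)\end{bmatrix}.
\]
The constants depend only on $K$, and the diagonal entries on the right depend holomorphically on $P,Q,Q',Z$.
\end{lemma}

\begin{proof}
For small $\eps$, the equations
\[
 L=-P^{-1}Q+\eps^2P^{-1}L(Z+Q'L),\qquad L'=Q'P^{-1}+\eps^2(ZL'-L'QL')P^{-1}
\]
can be solved by the contraction principle in the balls of radius $K^2+1$. The iterations converge uniformly, so the solutions are holomorphic in the data. Direct multiplication shows that $T=\left[\begin{smallmatrix}I&\eps L\\ \eps L'&I\end{smallmatrix}\right]$ gives the diagonal entries $P+\eps^2QL'$ and $\eps^2Z'$, where $Z'=Z+Q'L$. By the equation for $L$, we have $(I-\eps^2Q'P^{-1}L)Z'=Z-Q'P^{-1}Q$.
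\end{proof}

A \emph{cell} is a pair $(\beta,\gamma)$, where $\beta$ is a background and $\gamma$ is a non-empty block. Its index is $E(\beta)+E(\gamma)$. The matrix $A_{\beta\oplus\gamma^\eps}(k)$ has the form in Lemma \ref{chang}, with
\[
 P=A_\beta(k),\quad Q=-kb_\beta c_\gamma^\top,\quad Q'=-kb_\gamma c_\beta^\top,\quad Z=A_\gamma(k).
\]
Since $-c_\beta^\top A_\beta(k)^{-1}b_\beta=g_\beta(0)/(1+kg_\beta(0))$, we find that $Z-Q'P^{-1}Q$ equals
\begin{equation}\label{reduced}
 \Gamma(k)=A_\gamma(\tilde k),\qquad \tilde k=\frac{k}{1+kg_\beta(0)} .
\end{equation}
We call $\Gamma$ the \emph{reduced matrix} of the cell. Thus the background converts the real gain $k$ into a complex gain $\tilde k$ acting on the slow block $\gamma$.

\section{A class of damped second order systems with one actuator and one sensor}

We now combine a sequence of cells $(\beta_j,\gamma_j)$, $j\in\NN$, by placing them at widely separated frequencies $1\le\Omega_1<\Omega_2<\cdots$. For small $\eps_j,t_j>0$ consider the blocks
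\begin{equation}\label{scaled}
 (h^j,m^j,b^j,c^j)=(\beta_j\oplus\gamma_j^{\eps_j})^{t_j},\qquad d^j=(c^j-b^j)/2 .
\end{equation}
Let $H_j$ be their state spaces and $A_j(k)$ their closed-loop matrices. We identify $\bigoplus_jH_j$ with $\ell^2$ and write $h,m,b,c,d$ for the concatenated sequences. Our plant is
\begin{equation}\label{plant}
 \ddot q+2M_0\dot q+\Lambda^2q=\sqrt2\,bu,\qquad y=\sqrt2\,c^\top\dot q,\qquad \Lambda=\diag(h)+\bigoplus_j\Omega_jI_{H_j}.
\end{equation}
We use two choices of $M_0$. \emph{Modal damping} means that $M_0=\diag(m)$. \emph{Coupled damping}, which we allow only if every cell has index at most $1$, means that
\begin{equation}\label{coupled}
 M_0=\diag(m)-\bigoplus_jd^j(d^j)^\top+dd^\top .
\end{equation}
By \eqref{CS}, coupled damping satisfies $M_0\ge dd^\top$.

With $w=\sqrt2\,\dot q$, the state $x$ of \eqref{plant} satisfies
\[
 \tfrac12\tfrac d{dt}\|x\|^2=-\langle M_0w,w\rangle-2\Re(\bar u\,d^\top w)+\Re(\bar uy).
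\]
Hence \eqref{pass} holds if and only if
\begin{equation}\label{criterion}
 |d^\top w|^2\le E\,\langle M_0w,w\rangle\qquad\text{for all }w\in\ell^2 .
\end{equation}
With modal damping the indices of the cells add up. With coupled damping we can take $E=1$, however many cells there are. The two choices have the same diagonal blocks, and the next proof shows that at widely separated frequencies the other blocks have little effect.

\begin{proposition}\label{assembly}
For each $j\in\NN$, let $(\beta_j,\gamma_j)$ be a cell of fixed dimensions that depends continuously on a parameter $\tau_j$ in a compact metric space $\mathcal T_j$. Let $\Gamma_j$ be its reduced matrix and let $\delta_j>0$ be a number, called its tolerance. Fix one of the two kinds of damping. Then $\eps_j,t_j,\Omega_j$ can be chosen, independently of $\tau\in\mathcal T=\prod_j\mathcal T_j$, so that the following hold.
\begin{itemize}
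\item[(a)] The plant \eqref{plant} is a minimal flexible structure, and $m,b,c\in\ell^1$ depend continuously on $\tau$.
\item[(b)] There are matrices $\Theta_j(k,\tau)$ which, together with their first two derivatives in $k$, are continuous on $[0,R]\times\mathcal T$ and have norm at most $\delta_j$, and which have the following property. A gain $k\in[0,R]$ is strongly stabilizing if and only if all the matrices $\Gamma_j(k)+\Theta_j(k,\tau)$ are Hurwitz and their peaks are bounded uniformly in $j$. For $k=0$, none of these matrices has an eigenvalue in $\CC_0$.
\item[(c)] Suppose that infinitely many cells consist of the empty background and the same one-dimensional block $\gamma$. Then no $k\in\RR$ with $\Re A_\gamma(k)>0$ is strongly stabilizing.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the choice of $\eps_j$ and $t_j$.} Fix $j$. By Lemma \ref{uniform} and compactness, $A_{\beta_j}(k)^{-1}$ is bounded, uniformly in $\tau_j$, on some complex neighbourhood $\mathcal O_j\subset\{|k|<2R\}$ of $[0,R]$. Let $\Delta(k)$ be any holomorphic matrix function on $\mathcal O_j$ with $\|\Delta(k)\|\le\eps^3$. Adding it to $A_{\beta_j\oplus\gamma_j^\eps}(k)$ changes $P,Q,Q',Z$ by $O(\eps)$. So by Lemma \ref{chang} the sum is similar, with $\|T\|\|T^{-1}\|\le3$, to
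\begin{equation}\label{split}
 P_j(k)\oplus\eps^2\bigl(\Gamma_j(k)+\Theta_j(k)\bigr),
\end{equation}
where $P_j(k)-A_{\beta_j}(k)$ and $\Theta_j(k)$ are holomorphic and $O(\eps)$ on $\mathcal O_j$, uniformly in $\tau_j$ and $\Delta$. If the background is empty, then $P_j$ is absent and $\Theta_j=\Delta/\eps^2$.

We fix $\eps=\eps_j$ so small that the following hold for all $\tau_j$, all such $\Delta$ and all $k\in[0,R]$:
\begin{itemize}
\item $\beta_j$ and $\gamma_j^{\eps_j}$ have no common pole;
\item $\Theta_j$ and its first two derivatives have norm at most $\delta_j$ (by Cauchy's estimates);
\item $P_j(k)$ is Hurwitz and $\pk(P_j(k))\le K_k+1$.
\end{itemize}
Then we fix $t_j$ so that each of the vectors in \eqref{scaled} has $\ell^1$ norm at most $2^{-j}$. This gives the continuity in (a), and it makes $M_0$ a trace class operator.

\emph{Step 2: separation of frequencies.} In the unitary coordinates $a_\pm=(\dot q\pm i\Lambda q)/\sqrt2$, the plant is
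\[
 \dot a_\pm=\pm i\Lambda a_\pm-M_0(a_++a_-)+bu,\qquad y=c^\top(a_++a_-).
\]
Let $X_{\pm j}$ be the copy of $H_j$ in the component $a_\pm$, and put $\Omega_{-j}=-\Omega_j$. For every non-zero integer $j$, let $\Pi_j$ be the orthogonal projection onto $X_j$. The closed-loop generator is
\[
 A^k=A_\Omega+V(k,\tau),\qquad A_\Omega=\sum_{j\ne0}i\Omega_j\Pi_j .
\]
The operator $V$ does not depend on the numbers $\Omega_j$. It is affine in $k$, it is norm continuous in $\tau$, and there is a constant $v$ with $\|V\|\le v$ for $|k|\le2R$. For $j>0$, its compression to $X_j$ is $A_j(k)$, for both kinds of damping.

We use a classical argument with Riesz projections; compare \cite[Section V.4]{Kat}. Let $\rho_j$ be the distance from $\Omega_j$ to the other $\Omega_l$. By choosing the frequencies successively, we can make the $\rho_j=\rho_{-j}$ exceed any prescribed numbers. First we require that $\sum_{j\ne0}3v/\rho_j\le\frac12$, so that in particular $\rho_j\ge12v$. On the circle $|s-i\Omega_j|=\rho_j/2$, the resolvents of $A_\Omega$ and $A^k$ have norms at most $2/\rho_j$ and $3/\rho_j$. By the resolvent identity, the Riesz projection $\Pi_j'$ of $A^k$ for this circle satisfies
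\begin{equation}\label{proj}
 \|\Pi_j'-\Pi_j\|\le3v/\rho_j .
\end{equation}
Hence $T_0=I+\sum_j(\Pi_j'-\Pi_j)\Pi_j$ is invertible, and it maps $X_j$ onto the range of $\Pi_j'$. The circles bound disjoint open discs, so that $\Pi_j'=T_0\Pi_jT_0^{-1}$.

It follows that $T_0^{-1}\TT^k_tT_0$ is the orthogonal sum of semigroups on the spaces $X_j$. We write their generators as $i\Omega_jI+A_j'$. Thus $A^k\Pi_j'x=\Pi_j'(i\Omega_jx+A_j'x)$ for $x\in X_j$. Applying $\Pi_j$ cancels the terms containing $\Omega_j$, and leaves
\begin{equation}\label{effective}
 A_j'=(\Pi_j\Pi_j'|_{X_j})^{-1}\,\Pi_jV\Pi_j'|_{X_j},\qquad \|A_j'-\Pi_jV|_{X_j}\|\le12v^2/\rho_j .
\end{equation}
The estimate follows from \eqref{proj}. The matrices $A_j'$ are holomorphic in $k$ and jointly continuous in $(k,\tau)$. For real $k$, the map $(a_+,a_-)\mapsto(\bar a_-,\bar a_+)$ commutes with $A_\Omega$ and $A^k$, so that $A_{-j}'$ is the complex conjugate of $A_j'$.

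\emph{Step 3: proof of {\rm(b)} and {\rm(c)}.} We require next that $12v^2/\rho_j\le t_j^2\eps_j^3$ for $j>0$. Then Step 1 applies to $t_j^{-2}A_j'$, and \eqref{split} defines $\Theta_j(k,\tau)$. Its derivatives in $k$ are jointly continuous by Cauchy's formula. An orthogonal sum of matrix semigroups is strongly stable if and only if their generators are Hurwitz and have uniformly bounded peaks. The matrices $P_j(k)$ have these properties for every $k\in[0,R]$, and this proves the equivalence in (b). The last statement in (b) holds because $M_0\ge0$, so that the open-loop semigroup is contractive.

We also require that $\rho_jt_j^2\eps_j^2\to\infty$. For any fixed real $k$, the derivation of \eqref{effective} remains valid for all large $j$, with $v$ replaced by $\|V(k,\tau)\|$. For the cells in (c), it yields an eigenvalue of $A^k$ with real part $t_j^2\eps_j^2\,(\Re A_\gamma(k)+o(1))$. This proves (c).

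\emph{Step 4: minimality.} Take $k=0$ and $j>0$. In the coordinates given by $T_0$, the part of the plant in $X_j$ is $(i\Omega_jI+A_j',\,T_0^{-1}\Pi_j'B,\,C\Pi_j'|_{X_j})$. Here $T_0^{-1}\Pi_j'B=(\Pi_j\Pi_j'|_{X_j})^{-1}\Pi_j\Pi_j'B$. Apart from the shift by $i\Omega_j$, this triple is within $O(1/\rho_j)$ of $(A_j(0),b^j,(c^j)^\top)$. The latter ranges over a compact set of minimal triples. So all the parts, and their conjugates, are minimal if the $\rho_j$ are large enough.

Suppose that $C(sI-A)^{-1}x=0$ on $\CC_0$. Then this holds on the connected set $\rho(A)$. Multiplying by $e^{st}$ and integrating over the circles, we get $C\TT^0_t\Pi_j'x=0$ for all $t\ge0$. Hence $\Pi_j'x=0$ for all $j$, and $x=0$. The same argument for the dual system proves approximate controllability.
\end{proof}

\section{Prescribing the strongly stabilizing gains}

We need two kinds of cells. The first produces large transients near a given gain. The second produces an imaginary eigenvalue at exactly one gain.

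Fix $p\in(1,R)$, put $r=\frac12(1-1/p)$ and take the background $\beta_r$ from Lemma \ref{background}. Then $\tilde k=k/(1+kz_r)$ in \eqref{reduced}. We define $\mu(k)=-1-2r\tilde k$. For real $k$ we have
\begin{equation}\label{mu}
 \Re\mu(k)=-\frac{(1-k/p)^2}{|1+kz_r|^2},\qquad \mu(p)=i,\qquad|\mu(k)+1-i|=1 .
\end{equation}
To check this, write $\tilde k=1/(\xi+ir)$ with $\xi=1/k-1+r$, and note that $\xi+r=1/k-1/p$.

\begin{lemma}\label{peak}
Let $J\subset(1,R)$ be open, $p\in J$ and $n\in\NN$. There are a cell of index less than $1$, a tolerance $\delta>0$ and an open interval $J'$ with $p\in J'\subset J$, such that the following holds. If $k\in[0,R]$ and $\|\Theta\|\le\delta$, then $\Gamma(k)+\Theta$ is Hurwitz and its peak is less than $2n$. The peak is less than $2$ if $k\notin J$, and greater than $n/2$ if $k\in J'$.
\end{lemma}

\begin{proof}
We use $\beta_r$ and, for a small $\eta>0$, the two-dimensional slow block
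\[
 h=(0,1),\quad m=(1+\eta,\eta),\quad b=\sqrt{2r}\,(1,n\eta),\quad c=(\sqrt{2r},c_2).
\]
For the moment let $c_2=0$. The index of the slow block is $rn^2\eta/2$, which is less than $r/4$ for small $\eta$. Moreover,
\[
 \Gamma(k)=\begin{bmatrix}\mu(k)-\eta&0\\ n\eta(1+\mu(k))&i-\eta\end{bmatrix}.
\]
By \eqref{mu}, this matrix is Hurwitz and the diagonal entries of $e^{t\Gamma(k)}$ have modulus at most $1$. The lower left entry is
\[
 n\eta(1+\mu(k))\,e^{-\eta t}\int_0^te^{\mu(k)s+i(t-s)}\,ds .
\]
Since $|1+\mu|\le2$, its modulus is at most $\min\{2n/e,\ 4n\eta/|\mu(k)-i|\}$. So the peak is at most $1+2n/e<2n$. On the compact set $[0,R]\setminus J$ we have $\mu\ne i$, so that there the peak is less than $2$ if $\eta$ is small. For $k=p$ and $t=1/\eta$, the modulus equals $\sqrt2\,n/e>n/2$.

Fix such an $\eta$. By compactness and the continuity of $\pk$, all these strict inequalities persist when $c_2$ is replaced with a small non-zero number and a small matrix $\Theta$ is added. The last one also persists for $k$ near $p$.
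\end{proof}

We call this a \emph{peak cell of height $n$} at $p$. Countably many of the intervals $J'$ cover $J$. We denote the corresponding countable family of peak cells, with their tolerances, by $\mathcal P(J,n)$.

The \emph{tangent cell} at $p$ depends on a parameter $(a,\theta)$ in the square $|a|\le\alpha$, $|\theta-1|\le\alpha$, and its tolerance is $\alpha^2$. Its background is $\beta_r$ with $b$ and $c$ multiplied by $\sqrt\theta$. This is still a background if $\alpha$ is small, since $g_{\beta_r}(\overline{\CC_0})\cup\{0\}$ is a compact subset of $\mathcal Y$. Its slow block is $(0,1+a,\sqrt{2r\theta},\sqrt{2r\theta})$. The index of the cell is less than $1$, and its reduced matrix is the number
\[
 \Gamma(k)=\mu(\theta k)-a .
\]
Suppose that this is the $j$-th cell in Proposition \ref{assembly}, and put
\[
 f_j(k)=\Re\bigl(\Gamma_j(k)+\Theta_j(k,\tau)\bigr).
\]
We say that the cell is \emph{tuned} if $f_j(p)=f_j'(p)=0$. Since $\Theta_j$ depends on the parameters of all the cells, infinitely many tangent cells have to be tuned simultaneously.

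\begin{lemma}\label{tune}
For each $p\in(1,R)$ we can fix $\alpha>0$ so that the following hold in every application of Proposition {\rm\ref{assembly}}.
\begin{itemize}
\item[(a)] If the $j$-th cell is a tuned tangent cell at $p$, then $f_j(k)<0$ for all $k\in[0,R]\setminus\{p\}$.
\item[(b)] For any values of the parameters of the other cells, the parameters of the tangent cells can be chosen so that all of them are tuned.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi=\Re\mu$. By \eqref{mu}, $\varphi$ is smooth on $\RR$, it is negative except at $p$, and $\varphi(p)=\varphi'(p)=0>\varphi''(p)$. With constants depending only on $p$ and $R$, we have
\begin{equation}\label{signs}
\begin{gathered}
 \|f_j-\varphi\|_{C^2[0,R]}=O(\alpha),\\
 f_j(p)=-a+O(\alpha^2),\qquad f_j'(p)=p\,\varphi''(p)(\theta-1)+O(\alpha^2).
\end{gathered}
\end{equation}
For small $\alpha$, the first estimate gives $f_j''<0$ on a fixed interval around $p$, and $f_j<0$ on the rest of $[0,R]$. This proves (a).

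For (b), we define a map from the product of the parameter squares to itself. It sends the parameter $(a,\theta)$ of each tangent cell to the point of its square nearest to $(a+f_j(p),\,\theta+f_j'(p))$. This map is continuous in the product topology, by Proposition \ref{assembly}(b). By the Schauder--Tychonoff theorem it has a fixed point. For small $\alpha$, \eqref{signs} shows that $f_j(p)$ has the sign of $-a$ when $|a|=\alpha$, and that $f_j'(p)$ has the sign of $1-\theta$ when $|\theta-1|=\alpha$. So at the fixed point each $(a,\theta)$ lies in the interior of its square, and therefore $f_j(p)=f_j'(p)=0$.
\end{proof}

The following is a version of Theorem \ref{main} without feedthrough, on an arbitrarily large bounded range of gains.

\begin{theorem}\label{window}
Let $R>1$ and $(0,1]\subset S\subset(0,R)$. Suppose that $S=F\setminus N$, where $F$ is $F_\sigma$ and $N$ is countable. Then there is a minimal, almost impedance passive flexible structure $\Sigma$, with $D=0$, threshold $1$ and infinitely many undamped modes, such that $S(\Sigma)\cap(0,R)=S$.
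\end{theorem}

\begin{proof}
We may assume that $N\subset(1,R)$. Write $F\cap(1,R)$ as an increasing union of compact sets $F_n$, and put $J_n=(1,R)\setminus F_n$. We apply Proposition \ref{assembly}, with coupled damping, to the following countable collection:
\begin{itemize}
\item[(i)] the cells of $\mathcal P(J_n,n)$, for all $n\in\NN$;
\item[(ii)] a tangent cell at each $p\in N$;
\item[(iii)] infinitely many copies of each of the one-dimensional blocks $(0,0,1,1)$ and $(0,2,1,3)$, with the empty background and the tolerance $\frac12$.
\end{itemize}
All the indices are less than $1$. We tune the cells (ii) by Lemma \ref{tune}.

The reduced matrices in (iii) are $-k$ and $-2-3k$. For the first kind, Proposition \ref{assembly}(b) gives $\Re\Theta_j(0,\tau)\le0$, and hence $\Re(-k+\Theta_j(k,\tau))\le-k/2$. So for both kinds, $\Gamma_j+\Theta_j$ is Hurwitz with peak $1$ for every $k\in(0,R)$.

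Now let $k\in(0,R)$. We apply Proposition \ref{assembly}(b) in three cases.
\begin{itemize}
\item If $k\in N$, then the tangent cell at $k$ is not Hurwitz. So $k\notin S(\Sigma)$.
\item If $k\notin F$, then $k\in J_n$ for every $n$. So some cell of $\mathcal P(J_n,n)$ has peak greater than $n/2$ at $k$, and $k\notin S(\Sigma)$.
\item If $k\in F\setminus N$, then there is an $l$ such that $k\notin J_n$ for all $n\ge l$. The cells (i) are Hurwitz, with peak less than $2$ for $n\ge l$ and less than $2l$ for $n<l$. The cells (ii) are Hurwitz with peak $1$. So $k\in S(\Sigma)$.
\end{itemize}

It remains to find the threshold. We know that \eqref{criterion} holds with $E=1$. A coordinate $l$ that comes from the block $(0,2,1,3)$ satisfies $m_l=2d_l^2$. Let $w_l=1/d_l$ for $n$ such coordinates, and $w_l=0$ otherwise. Then $|d^\top w|^2=n^2$ and, by \eqref{coupled}, $\langle M_0w,w\rangle=n^2+n$. So \eqref{criterion} fails for every $E<1$.

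Finally, a coordinate that comes from $(0,0,1,1)$ has $m_l=d_l=0$. Its row and column in $M_0$ vanish, so that it is an undamped mode.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implication (a)$\Rightarrow$(b) follows from \cite[Theorem 1.3]{CW19} and Proposition \ref{nec}.

Assume (b). Multiplying $B,C$ by $\sqrt\lambda$ and $\GG$ by $\lambda>0$ divides both $S(\Sigma)$ and the threshold by $\lambda$. So we may assume that $\ka_0=2$. We take $R=2$. If we add the feedthrough $D=\frac12$ to a plant from Theorem \ref{window}, then the least $E$ in \eqref{pass} drops from $1$ to $\frac12$, and the threshold becomes $2$. The new plant with the gain $\ka$ has the same closed-loop semigroup as the old plant with the gain
\begin{equation}\label{mobius}
 k=\frac{2\ka}{2+\ka}.
\end{equation}
This is an increasing homeomorphism from $(0,\infty)$ onto $(0,2)$ which maps $2$ to $1$. We apply Theorem \ref{window} to the image of $S\cup\{2\}$ under \eqref{mobius}. We obtain a flexible structure that satisfies {\bf CW} and has $S(\Sigma)=S\cup\{2\}$.

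If $2\notin S$, we add a second, memoryless channel $y_2=-\frac12u_2$. This preserves minimality and the threshold. It makes the gain $2$ inadmissible and has no effect on any other closed-loop semigroup.
\end{proof}

\begin{remark}
With one channel, a tangency as in Lemma \ref{tune} cannot be placed at the threshold. Suppose that $U=\CC$, that $\ka_0$ is admissible, and that $i\omega\in\rho(A)$ is an eigenvalue of $A^{\ka_0}$. Then $\GG(i\omega)=-1/\ka_0$ and $\GG$ is not constant on $\CC_0$. Since $\Re\GG\ge-1/\ka_0$ on $\CC_0$, we must have $\GG'(i\omega)>0$. So for every $\ka$ slightly larger than $\ka_0$, the equation $\GG(s)=-1/\ka$ has a root in $\CC_0$, and $\ka\notin S(\Sigma)$. We do not determine here which sets with $\ka_0\notin S$ can be realized with one channel.
\end{remark}

\begin{remark}
The closed-loop generators of a flexible structure have compact resolvents. By the ABLV theorem, weak stability, strong stability and strong stability of the dual semigroup are equivalent for them. So our examples limit all three of the conclusions of \cite[Theorem 1.3]{CW19} in the same way.
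\end{remark}

\section{Systems with an infinite-dimensional input space}

With infinitely many channels, one system can remove a whole compact set of gains while all its closed-loop semigroups remain bounded. We encode this set as the point spectrum of an operator. Operators with prescribed point spectrum go back to Dixmier and Foia\c s \cite{DF}.

\begin{lemma}\label{compact}
Every $p\in(1,R)$ lies in an open interval $J_p\subset(1,R)$ with the following property. For each non-empty compact $N\subset J_p$ there is a minimal, exponentially stable system with bounded $A,B,C$ and no feedthrough, which satisfies \eqref{pass} with $E=1$, such that for all $k\in[0,R]$:
\begin{itemize}
\item[(a)] $\TT^k$ is strongly stable if and only if $k\notin N$;
\item[(b)] $\sup_t\|\TT^k_t\|\le K_k'$, where $K_k'$ does not depend on $p$ or $N$.
\end{itemize}
\end{lemma}

\begin{proof}
We keep the notation $r,\tilde k,\mu$ of Section 5 and put
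\[
 \zeta(k)=\mu(k)+1-i=-i-2r\tilde k .
\]
This function is injective on $\RR$. By \eqref{mu}, $|\zeta(k)|=1$ and $\zeta(p)=1$.

For a small $\delta>0$, choose $J_p$ with $\zeta(J_p)\subset\{e^{i\delta\xi}\mid|\xi|\le1\}$. Let $\mathcal H$ be the closed subspace of the Sobolev space $H^{-1}(\RR)$ consisting of the distributions supported in $\{\xi\in[-1,1]\mid e^{i\delta\xi}\in\zeta(N)\}$. Let $W$ be multiplication by $e^{i\delta\xi}$ on $\mathcal H$. The Dirac masses show that every point of $\zeta(N)$ is an eigenvalue of $W$. For any other $\lambda$, the function $e^{i\delta\xi}-\lambda$ has no zeros near the supporting set, so that $W-\lambda I$ is invertible. Multiplied by a fixed cut-off function, $e^{i\delta\xi}-1$ has $C^1$ norm $O(\delta)$. We can therefore fix $\delta$, independently of $N$, so that $\|W-I\|\le\frac14$.

Let $U=\mathcal H\times\mathcal H$. Our system is the parallel connection of a fast part and a slow part. The fast part is $\beta_r\otimes I_{\mathcal H}$ on the first component of $U$, and $\bar\beta_r\otimes I_{\mathcal H}$ on the second, where $\bar\beta_r$ is $\beta_r$ with $h$ replaced by $-h$. It satisfies \eqref{pass} with $E=1-r/4$, and its transfer function at $0$ is $\diag(z_rI,\bar z_rI)$.

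The slow part has the state space $\mathcal H$ and the operators $(\eps^2A_s,\eps B_s,\eps C_s)$, where
\[
 A_s=-(W+iI)^*(W+iI),\qquad B_s=\sqrt{2r}\begin{bmatrix}W^*&W\end{bmatrix},\qquad C_s=\sqrt{2r}\begin{bmatrix}I\\I\end{bmatrix}.
\]
From $\|W-I\|\le\frac14$ we get $A_s\le-I$ and $\|B_s^*-C_s\|^2\le r/4$. Completing the square shows that the slow part satisfies \eqref{pass} with $E=r/16$. Hence the whole system satisfies \eqref{pass} with $E=1$, and it is exponentially stable.

Both parts are minimal; for the slow part this is because $B_s^*$ and $C_s$ are injective. For small $\eps$ their spectra are disjoint, and the union of the spectra has a connected complement. So the system is minimal, by the argument in Step 4 of Proposition \ref{assembly}.

We apply Lemma \ref{chang} to the closed-loop generator, with one small $\eps$ for all $k\in[0,R]$. The operator $P$ is an orthogonal sum of copies of $A_{\beta_r}(k)$ and of its conjugate. So for small $\eps$, the entry $P+O(\eps^2)$ generates an exponentially stable semigroup bounded by $K_k+1$. As in \eqref{reduced},
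\[
 \Gamma:=Z-Q'P^{-1}Q=A_s-2r\tilde kW^*-2r\overline{\tilde k}\,W=-(W-\zeta(k)I)^*(W-\zeta(k)I).
\]
Thus $\Gamma=\Gamma^*\le0$, and $\Gamma$ is injective if and only if $k\notin N$. The second diagonal entry in Lemma \ref{chang} is $\eps^2\Gamma'$, where $\Gamma'=(I+\Delta)\Gamma$, and $\|\Delta\|\le\frac14$ if $\eps$ is small.

For $s\ne0$ with $|\arg s|\le3\pi/4$, both $s(sI-\Gamma)^{-1}$ and $\Gamma(sI-\Gamma)^{-1}$ have norm at most $\sqrt2$. From
\[
 sI-\Gamma'=\bigl(I-\Delta\Gamma(sI-\Gamma)^{-1}\bigr)(sI-\Gamma)
\]
we get $\|s(sI-\Gamma')^{-1}\|\le3$ in this sector. So $\Gamma'$ generates an analytic semigroup bounded by an absolute constant \cite[Section II.4]{EN}, and this proves (b). Moreover, $\sigma(\Gamma')\cap i\RR\subset\{0\}$ and $\ker\Gamma'=\ker\Gamma$. Now (a) follows from the ABLV theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{infinite}]
Necessity follows from \cite[Theorem 1.3]{CW19} and Proposition \ref{nec}.

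For sufficiency we again take $\ka_0=R=2$. The image of $S\cup\{2\}$ under \eqref{mobius} can be written as $F\setminus N$, with $F_\sigma$ sets satisfying $(0,1]\subset F\subset(0,2)$ and $N\subset(1,2)$. The set $N$ is a countable union of non-empty compact sets $N_l$, each contained in one of the intervals $J_p$. Take the corresponding systems from Lemma \ref{compact}. Replacing $(A,B,C)$ with $(t^2A,tB,tC)$, where $t>0$, preserves all their listed properties. So we may assume that the three operators of the $l$-th system have norm at most $1/l$.

Form the orthogonal sum, with separate inputs and outputs, of these systems and of the flexible structure given by Theorem \ref{window} for the set $F$. The sum is minimal, $B$ and $C$ are bounded, and the threshold is $1$. The generators from Lemma \ref{compact} have no imaginary spectrum and their norms tend to zero. So they contribute at most the point $0$ to the imaginary spectrum, and {\bf CW} holds. By Lemma \ref{compact}(b), a gain $k\in(0,2)$ strongly stabilizes the sum if and only if it strongly stabilizes every summand, that is, if and only if $k\in F\setminus N$.

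As in the proof of Theorem \ref{main}, we now add the feedthrough $\frac12I$ and, if $2\notin S$, a memoryless channel.
\end{proof}

\section{Modally damped systems that are not almost impedance passive}

We use two facts from descriptive set theory, for which we refer to Kechris \cite{Kec}. First, a continuous surjection between compact metric spaces has a Borel right inverse. The second is a theorem of Hurewicz; see \cite[Sections 27 and 33]{Kec}. In the space of non-empty compact subsets of a non-degenerate compact interval, with the Hausdorff metric, the sets contained in $\QQ$ form a complete coanalytic set. In particular, they do not form a Borel set.

\begin{proof}[Proof of Theorem \ref{borel}]
For fixed frequencies, the closed-loop generator of \eqref{modal} is a bounded perturbation of a fixed skew-adjoint operator. Hence $\TT^\ka_t$ depends continuously on $(m,b,c,\ka)$. Strong stability means that $\|\TT^\ka_t\|$ is bounded over the rational $t\ge0$, and that $\inf_n\|\TT^\ka_nx\|=0$ for every $x$ in a countable dense set. This is a Borel condition on $(m,b,c,\ka)$. The set of stabilizable plants is its projection, so it is analytic.

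Take $R=3$ and $I_0=[2,\frac52]$. We apply Proposition \ref{assembly}, with modal damping, to the following cells.
\begin{itemize}
\item[(i)] The cells of $\mathcal P(J,n)$, for all $n\in\NN$ and all open intervals $J\subset(1,3)$ with rational endpoints. Each has a two-valued parameter, its \emph{switch}. When the switch is off, the cell is replaced with a peak cell of height $1$ at the same point. We use the smaller of the two tolerances.
\item[(ii)] A tangent cell at each point of $I_0\cap\QQ$.
\item[(iii)] Infinitely many copies of each of three cells: the blocks $(0,0,1,1)$ and $(0,\frac{11}4,1,-1)$ with the empty background, and the block $(0,0,1,-1)$ with the background $\beta_{1/3}$.
\end{itemize}
The real parts of the reduced matrices in (iii) are
\begin{equation}\label{guards}
 -k,\qquad k-\tfrac{11}4,\qquad\frac{k(1-2k/3)}{|1+kz_{1/3}|^2}.
\end{equation}
All three are negative on $I_0$. We let the tolerances in (iii) tend to zero, and take them so small that the perturbed real parts are still negative on $I_0$.

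None of the parameters affects the sequence $h$. So we obtain a family of minimal plants \eqref{modal} with common frequencies $\omega_n$, which depends continuously on $\tau\in\mathcal T$. Let $\mathcal T^*$ be the compact set of those $\tau$ for which all the tangent cells are tuned. By Lemma \ref{tune}(b), it projects onto the space of all switch settings. We fix a Borel right inverse of this projection.

Given a non-empty compact set $\mathcal K\subset I_0$, we switch on the cells of $\mathcal P(J,n)$ exactly when $J\cap\mathcal K=\emptyset$. This setting is a Borel function of $\mathcal K$. Using the right inverse, we obtain a Borel map $\mathcal K\mapsto\Sigma_{\mathcal K}$ into the image of $\mathcal T^*$, which is a compact subset of $\mathcal M$.

We claim that the strongly stabilizing real gains of $\Sigma_{\mathcal K}$ are exactly the points of $\mathcal K\setminus\QQ$. All other gains are excluded as follows.
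\begin{itemize}
\item For $k<0$ and for $k>\frac{11}4$, use \eqref{guards} and Proposition \ref{assembly}(c).
\item For $k=0$, the plant has undamped modes.
\item For $0<k<\frac32$, the third expression in \eqref{guards} is positive. So a copy of the third cell with a sufficiently small tolerance is not Hurwitz.
\item If $k\in(1,3)\setminus\mathcal K$, then $k$ lies in one of the intervals $J$ that are disjoint from $\mathcal K$. The peaks of the cells of $\mathcal P(J,n)$, $n\in\NN$, are then unbounded.
\item If $k\in\mathcal K\cap\QQ$, then the tangent cell at $k$ is not Hurwitz.
\end{itemize}
If $k\in\mathcal K\setminus\QQ$, then every matrix $\Gamma_j+\Theta_j$ is Hurwitz with peak less than $2$. Indeed, a cell (i) that is switched on has $k\notin J$, a cell (i) that is switched off has height $1$, and the other matrices are numbers with negative real part. By Proposition \ref{assembly}(b), this proves the claim.

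Thus $\Sigma_{\mathcal K}$ has a strongly stabilizing gain if and only if $\mathcal K\not\subset\QQ$, and any such gain is positive. If the stabilizable plants in the image of $\mathcal T^*$ formed a Borel set, then so would the compact subsets of $I_0\cap\QQ$. This contradicts the theorem of Hurewicz.
\end{proof}

\end{document}
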